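\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}

\title{The Reach of Polarization by Design: When a Single Elite Divides Society, and When Cheaper Persuasion Makes It Do So Sooner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Kunievsky (2025), an elite whose ideal policy is an i.i.d.\ binary state pays a strictly convex cost $c$ to move public opinion under majority rule. It is known that a single elite moves opinion weakly toward an even split. We solve this infinite-horizon problem. There is a critical majority margin, explicit for power costs, above which opinion never moves. Below it, society reaches an exactly even split in finite time almost surely; apart from ties, it does so after a deterministic delay plus a geometric wait. Polarization follows from every initial opinion and for all parameter values if and only if $\int_0^1\log c(x)\,dx=-\infty$. A fall in marginal costs never shrinks the set of societies below the critical margin, but it can postpone their polarization. It never does so when the cost saving is convex in the size of the campaign, and convexity is necessary if the conclusion is to hold for all background costs and population sizes. Finally, when the integral is finite, a sufficiently large majority is permanent in every pure-strategy subgame-perfect equilibrium among elites with exogenous turnover.
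\end{abstract}

\section{Introduction}

A ruler who needs a majority, and who does not know which policy it will want next year, benefits from a closely divided public. A narrow majority is cheap to reverse. \citet{K} builds a dynamic model on this observation and uses it to ask how AI, by lowering the cost of persuasion, may affect polarization. The main result of that paper, its Proposition~1, is a \emph{polarization pull}: a single elite's value peaks at an even split, its policy is monotone on each side of that split, and every optimal move goes weakly toward it.

The pull gives the direction of change. It is consistent with an elite that never acts, one that stops halfway, and one that approaches an even split without arriving. The accompanying result on technology, Claim~3 of that paper, compares two cost functions against the same continuation value, although a lasting change in technology also changes that value. Two questions therefore remain. \emph{Which societies become polarized, and when? Does permanently cheaper persuasion bring that date forward?}

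We first solve the single-elite model under its original assumptions (Proposition~\ref{p:main}). An optimal plan is described by one number, the length of a preparation phase in which the elite erodes the majority without regard to the state. After that phase, it moves opinion to an even split the first time the majority disagrees with it. The phase is finite when the initial margin is below a critical value $R$. Above $R$ the elite does nothing at all.

We then determine when $R$ is finite (Proposition~\ref{p:reach}). A zero marginal cost of small campaigns does not suffice for universal polarization. The exact condition is $\int_0^1\log c=-\infty$, which fails for every power cost. For the cost $kx^2$, stakes $H$, discount factor $\beta$, and probability $q$ of disagreeing with the initial majority,
\[
R=\frac12\sqrt{\frac Hk}\left(1+\sqrt{1+\frac{4\beta q}{(1-\beta)^2}}\right).
\]

Next we compare technologies, letting the elite re-optimize at all dates (Proposition~\ref{p:cs}). Lower marginal costs can delay polarization. They weakly hasten it, along every sequence of states, when the saving is convex in campaign size. For every nonconvex saving we construct a background cost and an environment in which the order is reversed. Two further results bound the critical margin for serially dependent states and for competing elites (Propositions~\ref{p:dep} and~\ref{p:game}).

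Three bodies of work are close to ours. The first is \citet{K}, to which we owe the model, the pull, and the notion of cost dominance. Its simulations display regions of inaction, which we characterize for a single elite. The second concerns comparative statics with adjustment costs. \citet{DQS} obtain the direction of adjustment under very weak conditions and set speed apart as a distinct question. Our results concern speed in one nonconcave stochastic problem, and use standard monotonicity and envelope arguments \citep{T,MS}. The third concerns projects that pay only on completion \citep{L,GS,BCT}. Our preparation phase is a deterministic project of this type, with an endogenous finish line, and its rising effort profile is familiar from \citet{GS}. Critical initial conditions in nonconcave dynamic problems go back to \citet{S} and \citet{DN}. Our induction over distances for competing elites is in the spirit of \citet{HV}. We are not aware of the integral test or the convex-saving criterion in this literature.

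Section~\ref{s:single} treats one elite, Section~\ref{s:game} treats several, and Section~\ref{s:conc} closes with open questions. All proofs are in the Appendix.

\section{Single Elite}\label{s:single}

At each date $t=0,1,\dots$ the elite inherits a share $p_t$ of supporters of policy~1 and observes a state $s_t\in\{0,1\}$. Except in Sections~\ref{s:dep} and~\ref{s:game}, states are i.i.d.\ with $\Pr(s_t=1)=\pi\in(0,1)$. The elite chooses $p_{t+1}$ and pays $c(p_{t+1}-p_t)$. It receives $H>0$ if the majority under $p_{t+1}$ favors policy $s_t$, or if $p_{t+1}=\frac12$. It discounts by $\beta\in(0,1)$. Throughout we keep the cost assumption of \citet{K}.

\begin{assumption}\label{a:c}
The function $c:\mathbb R\to\mathbb R_+$ is even and strictly convex, and $c(0)=0$.
\end{assumption}

Thus $c$ is continuous and strictly increasing on $[0,\infty)$, with inverse $c^{-1}$ there. It need not be differentiable.

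The \emph{margin} is $d_t=|p_t-\frac12|$, and we assume $d=d_0>0$. Polarization is maximal at margin zero, and
\[
\tau=\inf\{t\ge0:\ p_{t+1}=\tfrac12\}
\]
is the \emph{polarization date}. A date is \emph{adverse} if $s_t$ differs from the policy of the initial majority. This has probability $q=\pi$ if $p_0<\frac12$, and $q=1-\pi$ if $p_0>\frac12$. Put
\[
K=\frac{H}{1-\beta},\qquad M=qK .
\]
Here $K$ is the payoff from always prevailing for free, and $M$ is the expected shortfall from $K$ of an elite that never persuades.

A plan is \emph{direct} if $p_{t+1}$ always lies between $p_t$ and $\frac12$. The pull of \citet{K} says that optimal plans are direct; Lemma~\ref{l:direct} records this for any process of states. Let $L(d)$ be $K$ minus the elite's value, computed before the current state is seen, and let
\[
(Sf)(d)=\inf_{0\le z\le d}\{c(d-z)+\beta f(z)\}.
\]
At an adverse date the elite either \emph{jumps} to margin zero or forgoes $H$. By standard discounted dynamic programming \citep{SL}, $L$ is the unique bounded solution of
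\begin{equation}\label{e:bell}
L=(1-q)\,SL+q\min\{c,\ H+SL\},
\end{equation}
and a plan is optimal exactly when it attains these minima after every history it reaches.

\begin{remark}
The bounds on $p$ play no role in \eqref{e:bell}, so we allow any $d>0$. The original model is the case $d\le\frac12$. Larger margins describe a larger population, with costs depending on the mass of people persuaded.
\end{remark}

\subsection{A Benchmark with a Fixed Preparation Phase}

Suppose first that the elite must jump at the first adverse date $t\ge n$, and only minimizes its expected discounted cost $F_n(d)$ over direct plans. The Bellman equations of this problem are
\begin{equation}\label{e:F}
F_0=qc+(1-q)SF_0,\qquad F_{n+1}=SF_n .
\end{equation}
Write $D_n=F_n-F_{n+1}$ for the saving from one more period of preparation.

\begin{claim}[Benchmark costs]\label{c:bench}
System \eqref{e:F} has a unique continuous solution. Each $F_n$ is strictly convex and strictly increasing, with $qc\le F_0\le c$ and $0\le F_n\le\beta^nc$. Moreover:
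\begin{enumerate}
\item[(i)] The minimizer $\zeta_n(d)$ in $SF_n(d)$ is unique. Both $\zeta_n(d)$ and $d-\zeta_n(d)$ are nondecreasing in $d$, and $0<\zeta_n(d)\le\zeta_{n+1}(d)$ for $d>0$.
\item[(ii)] $D_n$ increases strictly and continuously from $0$ to $\infty$, and
\begin{equation}\label{e:D}
D_{n+1}(d)\le\beta D_n(\zeta_{n+1}(d))\le\beta D_n(d).
\end{equation}
\end{enumerate}
\end{claim}

Appendix~\ref{x:bench} contains the proof. The cost $F_n$ is attained by the following plan.

\begin{definition}[Preparation plans]
Under plan $P_n$, at each date $t<n$ the elite sets $d_{t+1}=\zeta_{n-1-t}(d_t)$ in both states. At each date $t\ge n$ it jumps if the date is adverse and otherwise sets $d_{t+1}=\zeta_0(d_t)$. Under plan $P_\infty$ it never moves opinion.
\end{definition}

Plan $P_n$ forgoes $H$ at the adverse dates before $n$. Its total loss is therefore
\[
\Lambda_n(d)=M(1-\beta^n)+F_n(d),\qquad \Lambda_\infty(d)=M .
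\]
One more period of preparation saves $D_n(d)$ and costs $\beta^nqH$. Define the threshold $J_n>0$ by
\[
D_n(J_n)=\beta^nqH .
\]
By \eqref{e:D}, $J_0\le J_1\le\cdots$. Set
\[
R=\lim_{n\to\infty}J_n\in(0,\infty],\qquad n(d)=\#\{n\ge0:\ J_n<d\}.
\]
We call $R$ the elite's \emph{reach}.

\subsection{The Infinite-Horizon Problem}

Our main result is that an unconstrained elite uses only preparation plans.

\begin{prop}[Solution of the single-elite model]\label{p:main}
Under Assumption~\ref{a:c} and i.i.d.\ states, the following hold for every $d>0$.
\begin{enumerate}
\item \textbf{Value.} $L(d)=\min_{0\le m\le\infty}\Lambda_m(d)=\Lambda_{n(d)}(d)$, and $L(d)<M$ if and only if $d<R$.
\item \textbf{Optimal plans.} $P_{n(d)}$ is optimal, and it is the only optimal plan unless $d$ is a threshold. For every $d$, each realized path of an optimal plan is the path of some $P_m$, along the same states, with $m$ minimizing $\Lambda_m(d)$.
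\item \textbf{Polarization within reach.} If $d<R$, then $n(d)<\infty$, and $\tau<\infty$ almost surely under every optimal plan. Under $P_{n(d)}$,
\[
\Pr\big(\tau=n(d)+j\big)=q(1-q)^j,\qquad j=0,1,\dots
\]
If $d<R$ is a threshold, the only other minimizer is $n(d)+1$.
\item \textbf{Inaction beyond reach.} If $d>R$, the elite never moves opinion. If $d=R$, never moving is optimal, and uniquely so when $c'(0+)=0$.
\end{enumerate}
\end{prop}

Appendix~\ref{x:main} contains the proof. The proposition excludes partial polarization: an optimal plan that ever changes opinion goes on, almost surely, to an exactly even split. The reason for its simple form is that the state matters only for the decision to jump. While a jump is too expensive, the elite faces the same trade-off in both states. Once a jump is worthwhile it stays worthwhile, because the margin only shrinks. The nonconcave problem thus becomes a choice among convex problems, which \eqref{e:D} puts in order.

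The next result says when the reach is finite. Define
\begin{equation}\label{e:Rbar}
\bar R=\sum_{j\ge0}c^{-1}(\beta^jK).
\end{equation}

\begin{prop}[Integral test]\label{p:reach}
Under Assumption~\ref{a:c} and i.i.d.\ states:
\begin{enumerate}
\item If $\int_0^1\log c(x)\,dx=-\infty$, then $R=\infty$ for all $\beta,q,H$.
\item Otherwise $R\le\bar R<\infty$, and $\bar R\to0$ as $H\to0$.
\end{enumerate}
Hence opinion converges to $\frac12$ almost surely from every $p_0\in[0,1]$, for all $\beta,\pi,H$, if and only if the integral diverges.
\end{prop}

See Appendix~\ref{x:reach} for the proof. A campaign run $j$ periods before it can affect policy is worth at most $\beta^jK$. Unlimited reach requires these geometrically shrinking budgets to buy an unlimited total amount of persuasion. They do for $c(x)=x^2e^{-1/|x|}$. They do not for $c(x)=x^2e^{-1/\sqrt{|x|}}$, although all derivatives of this cost vanish at zero.

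For power costs the whole solution is explicit.

\begin{claim}[Power costs]\label{c:power}
Let $c(x)=k|x|^\gamma$ with $k>0$ and $\gamma>1$, and let $r=1/(\gamma-1)$. Let $a\in(q,1)$ be the unique solution of $a=q+(1-q)\big(1+(\beta a)^{-r}\big)^{-1/r}$, and put $B_n=a^{-r}+\sum_{j=1}^n\beta^{jr}$. Then
\[
F_n(d)=k\beta^nB_n^{1-\gamma}d^\gamma,\qquad \zeta_n(d)=\frac{B_n}{B_{n+1}}\,d,
\]
\[
J_n^\gamma=\frac{qH/k}{B_n^{1-\gamma}-\beta B_{n+1}^{1-\gamma}},\qquad R^\gamma=\frac Mk\,B_\infty^{\gamma-1}.
\]
For $\gamma=2$ this gives $R=\frac12\sqrt{H/k}\,\big(1+\sqrt{1+4\beta q/(1-\beta)^2}\big)$.
\end{claim}

The calculation is in Appendix~\ref{x:power}. As an example, take $\gamma=2$, $\beta=0.9$, $\pi=\frac12$ and $k/H=400$. A myopic elite would overturn margins up to $0.05$. The forward-looking elite has reach $R\approx0.361$, so majorities above roughly $86\%$ last forever and all smaller ones are dissolved. With this $\beta$ and $\pi$, every $p_0\in[0,1]$ leads to polarization exactly when $k/H<(1+\sqrt{181})^2\approx208.9$.

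\subsection{Permanently Cheaper Persuasion}

Let $c$ and $\tilde c$ satisfy Assumption~\ref{a:c}. Following \citet{K}, $\tilde c$ \emph{cost-dominates} $c$ if the saving $e=\tilde c-c$ is strictly increasing on $[0,\infty)$. Tildes mark objects computed under $\tilde c$. We compare two elites with the same initial opinion, parameters and realized states.

\begin{prop}[When cheaper persuasion hastens polarization]\label{p:cs}
Let states be i.i.d., and let $\tilde c$ cost-dominate $c$.
\begin{enumerate}
\item \textbf{Reach.} $R\ge\tilde R$.
\item \textbf{Convex savings.} If $e$ is convex on $[0,\infty)$, then $\tau\le\tilde\tau$ for every pair of optimal plans and every sequence of states. If $\tilde c$ is a multiple of $c$, then also $d_t\le\tilde d_t$ for every $t$.
\item \textbf{Nonconvex savings.} If $e$ is not convex on $[0,\infty)$, there are parameters $\beta,q,H,d$ and an even convex background cost $b$, with $b(0)=0$, that reverse the order. Under the costs $c+b$ and $\tilde c+b$, all optimal plans give $\tau\ge\tilde\tau$, and $\tau>\tilde\tau$ with positive probability. If $e$ is not convex on $[0,\frac18]$, one can take $d<\frac12$.
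\end{enumerate}
\end{prop}

Appendix~\ref{x:cs} contains the proof. A background cost does not alter the saving. Parts 2 and 3 therefore show that convexity is exactly the property of the saving that rules out delay for all background costs, parameters and margins. Intuitively, a fast plan uses a few large campaigns and a slow plan uses many small ones. A convex saving favors the fast plan. An innovation that mainly cheapens small campaigns can make waiting more attractive.

\begin{remark}
Even a convex saving need not enlarge each step, so the one-step comparison in \citet[Claim~3]{K} does not survive re-optimization. Take $c(x)=x^2$, $\tilde c(x)=x^2+|x|^3$, $d\le\frac12$ and $H>\tilde c(\frac12)$. Since $D_0=q(c-F_1)\le qc$, and likewise for $\tilde c$, both elites use $P_0$. As $q\to1$ we have $F_0\to c$, so the step at a non-adverse date tends to the root of $c'(x)=\beta c'(d-x)$, and similarly under $\tilde c$. For $c$ the root is $x=\beta d/(1+\beta)$. At that point $\tilde c'(x)-\beta\tilde c'(d-x)=-3\beta(1-\beta)(d-x)^2<0$. For $q$ near $1$ the elite with the \emph{costlier} technology thus takes the larger step, to insure against an expensive jump.
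\end{remark}

\subsection{Dependent States}\label{s:dep}

The i.i.d.\ solution also bounds behavior when the elite's priorities are persistent or nonstationary. Write $R(q)$ for the reach as a function of $q$.

\begin{prop}[Dependent states]\label{p:dep}
Let Assumption~\ref{a:c} hold. Suppose that the probability of an adverse date, given all earlier states, always lies in $[q_-,q_+]\subset(0,1)$. If $d<R(q_-)$, then under every optimal plan $\Pr(\tau\ge t)$ decays geometrically in $t$. If $d>R(q_+)$, no optimal plan ever moves opinion.
\end{prop}

The proof, in Appendix~\ref{x:dep}, couples the process with two i.i.d.\ ones. By Proposition~\ref{p:main}, neither bound can be improved over this class of processes.

\section{Competing Elites}\label{s:game}

\citet{K} studies the infinite-horizon game between two alternating elites numerically. We prove that the bound \eqref{e:Rbar} holds in that game and in a wider class.

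There are finitely many elites with common $\beta$ and $c$. An exogenous, publicly observed process selects the state and the ruler at each date. The ruler chooses $p_{t+1}$, pays the cost, and picks the policy if the public is evenly split. Each elite's policy payoff is a function of the policy and the state with values in $[0,H]$. Past moves are observed.

\begin{prop}[Permanent majorities]\label{p:game}
Suppose Assumption~\ref{a:c} holds and $\int_0^1\log c>-\infty$. In every pure-strategy subgame-perfect equilibrium, after any history with margin at least $\bar R$, no elite moves opinion again.
\end{prop}

Appendix~\ref{x:game} contains the proof. Rivalry adds a defensive motive, since a ruler may widen a majority to keep it from an opponent. Defense is valuable only if the opponent could reach the threshold, however, and at distant margins both motives vanish together. History-dependent threats do not change this. For quadratic costs, $\bar R=\sqrt{H/k}\big/\big((1-\sqrt\beta)\sqrt{1-\beta}\big)$. The proposition restricts whatever equilibria exist. We do not prove existence, or claim that $\bar R$ is the smallest valid bound.

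\section{Conclusions}\label{s:conc}

For a single elite facing i.i.d.\ states, the polarization pull has an all-or-nothing outcome. Majorities within the elite's reach are worn down on a fixed schedule and then dissolved, while those beyond it are left untouched. Whether the reach is finite depends only on the cost of very small campaigns. Lower marginal costs weakly extend the reach, but their effect on timing depends on which campaigns become cheaper. Predictions about AI in this model therefore require the shape of the cost saving as well as its size.

With competing elites we have only shown that large majorities persist when the integral is finite. It remains open what equilibria do at smaller margins, and whether rivalry can sustain a permanent majority when the integral diverges.

\appendix
\section{Proofs}

We use two preliminary facts. The first is due to \citet{K} for i.i.d.\ states, and the second is standard.

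\begin{lemma}[Direct plans]\label{l:direct}
For a single elite and any process of states, every optimal plan is direct almost surely.
\end{lemma}

\begin{proof}
Take any plan from margin $d$, with absolute steps $x_t$. From a margin $d_0'\le d$ on the same side, set $d'_{t+1}=\max\{d'_t-x_t,0\}$. This plan costs no more. It reaches $\frac12$ no later than the original reaches or crosses it, so it earns $H$ whenever the original does. Hence every continuation value is nonincreasing in the margin on each side, and is largest at $\frac12$. As $c$ is strictly increasing, moving away from $\frac12$ is strictly worse than staying, and crossing is strictly worse than stopping at $\frac12$.
\end{proof}

\begin{lemma}[Monotone allocation]\label{l:alloc}
Let $g_1,\dots,g_m$ be continuous and strictly convex on $[0,\infty)$. The unique minimizer of $\sum_ig_i(x_i)$ subject to $x\ge0$ and $\sum_ix_i=A$ is nondecreasing in $A$ in every coordinate.
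\end{lemma}

\begin{proof}
Let $x,x'$ be the minimizers for $A\le A'$. If $x_i>x_i'$, then $x_j<x_j'$ for some $j$. Transfer a small amount from $i$ to $j$ in $x$, and the same amount from $j$ to $i$ in $x'$. By strict convexity the sum of the two objectives falls, a contradiction.
\end{proof}

\subsection{Proof of Claim \ref{c:bench}}\label{x:bench}

On continuous functions on any interval $[0,\ell]$, the map $f\mapsto qc+(1-q)Sf$ is a contraction with modulus $\beta(1-q)$. Infimal convolution preserves convexity, and $0\le Sf\le\beta f$ for $f\ge0$. So the map preserves the closed set of convex $f$ with $0\le f\le c$. Its fixed point $F_0$ satisfies $qc\le F_0\le c$, and is strictly convex because $c$ is. The operator $S$ preserves strict convexity, since optimal pairs $(d-z,z)$ for different $d$ differ in some coordinate. Thus each $F_n$ is strictly convex with $0\le F_n\le\beta^nc$. It is therefore strictly increasing and unbounded.

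Lemma~\ref{l:alloc} gives uniqueness of $\zeta_n$ and both monotonicity statements in $d$. We have $\zeta_n(d)>0$ because $c(d)>\beta F_n(d)$.

Let $z=\zeta_n(d)$ and $h>0$. Using $z+h$ as a candidate at $d+h$, and then convexity,
\[
F_{n+1}(d+h)-F_{n+1}(d)\le\beta[F_n(z+h)-F_n(z)]\le\beta[F_n(d+h)-F_n(d)].
\]
So the increments of $D_n$ are at least $1-\beta$ times those of $F_n$, and $D_n$ increases strictly from $0$ to $\infty$.

Let $z'=\zeta_{n+1}(d)$. Adding the optimality inequalities for $z$ and $z'$ gives $D_n(z)\le D_n(z')$, so $z\le z'$. Finally, $F_{n+1}(d)\le c(d-z')+\beta F_n(z')$ and $F_{n+2}(d)=c(d-z')+\beta F_{n+1}(z')$. Subtracting gives \eqref{e:D}.\qed

\subsection{Proof of Proposition \ref{p:main}}\label{x:main}

\paragraph{Step 1: The best preparation plan.}
The difference $\Lambda_{n+1}(d)-\Lambda_n(d)=\beta^nqH-D_n(d)$ has the sign of $J_n-d$, and $\Lambda_n\to M$ locally uniformly. Since $(J_n)$ is nondecreasing, $n(d)$ minimizes $\Lambda_m(d)$ over $0\le m\le\infty$, and does so uniquely when $d$ is not a threshold. Write $L^*(d)$ for the minimum and $N(d)$ for the set of minimizers. The function $L^*$ is bounded and continuous. If $d<R$, the sequence $\Lambda_n(d)$ eventually increases strictly to $M$, so $L^*(d)<M$. If $d\ge R$, it is nonincreasing, so $L^*(d)=M$.

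\paragraph{Step 2: Verification.}
The definitions give $qH+S\Lambda_m=\Lambda_{m+1}$, including for $m=\infty$. Hence
\begin{equation}\label{e:shift}
qH+SL^*=\min_{1\le m\le\infty}\Lambda_m .
\end{equation}
Also $D_0=q(c-F_1)$, so $c(d)-F_1(d)-H$ has the sign of $d-J_0$.

If $d\le J_0$, then $L^*=F_0$ on $[0,d]$, so $SL^*(d)=F_1(d)$. The right side of \eqref{e:bell}, evaluated at $L^*$, is $(1-q)F_1(d)+qc(d)=F_0(d)=L^*(d)$.

If $d>J_0$, then $c(d)>H+F_1(d)\ge H+SL^*(d)$. The right side of \eqref{e:bell} is then $qH+SL^*(d)$. This equals $L^*(d)$ by \eqref{e:shift}, because $n(d)\ge1$.

So $L=L^*$, which proves part 1 and the optimality of $P_m$ for each $m\in N(d)$. The computation also shows that at an adverse date a jump is strictly best if $d<J_0$ and is not optimal if $d>J_0$, and that $L=qH+SL$ on $[J_0,\infty)$. At other dates a jump is never optimal, since $\beta L(d)<c(d)$.

\paragraph{Step 3: All optimal paths.}
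Fix a realized path of an optimal plan. Let $m$ be the first date $t$ at which $d_t<J_0$ or the elite jumps. For $t<m$ we have $d_t\ge J_0$, and $d_{t+1}$ attains $SL(d_t)$. Hence
\begin{equation}\label{e:path}
L(d_t)=qH+c(d_t-d_{t+1})+\beta L(d_{t+1}).
\end{equation}
If $m=\infty$, iteration gives $L(d)=M+\sum_t\beta^tc(d_t-d_{t+1})$. As $L\le M$, opinion never moves and $\infty\in N(d)$.

If $m<\infty$, Step 2 shows that $d_m\le J_0$, so $0\in N(d_m)$, and that the path follows $P_0$ from date $m$. Suppose $t<m$ and $j\in N(d_{t+1})$ is finite. By \eqref{e:path},
\[
L(d_t)=qH+c(d_t-d_{t+1})+\beta\Lambda_j(d_{t+1})\ge\Lambda_{j+1}(d_t)\ge L(d_t).
\]
Equality forces $d_{t+1}=\zeta_j(d_t)$ and $j+1\in N(d_t)$. By backward induction the path is that of $P_m$, and $m\in N(d)$. This proves part 2.

\paragraph{Step 4: Ties and the polarization date.}
Suppose $J_n=J_{n+1}=x$. Then \eqref{e:D} holds with equality at $x$, so $\zeta_{n+1}(x)=x$. Therefore
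\[
\beta^{n+1}qH=D_{n+1}(x)=(1-\beta)F_{n+1}(x),
\]
which says $\Lambda_{n+1}(x)=M$. As $n+1\in N(x)$, Step 1 gives $x\ge R$. So the thresholds below $R$ are distinct, and $N(d)\subseteq\{n(d),n(d)+1\}$ for $d<R$. Because each $\zeta_j$ keeps the margin positive, $\tau$ under $P_m$ is the first adverse date $t\ge m$. Part 3 follows.

If $d\ge R$ is not a threshold, then $N(d)=\{\infty\}$. This covers $d>R$. If $c'(0+)=0$, then $\zeta_{n+1}(x)<x$ for all $x>0$, since $F_{n+1}$ has a positive left derivative at $x$. The thresholds then increase strictly, so $R$ is not one of them. Together with $L(R)=M$ for finite $R$, this proves part 4.\qed

\subsection{Proof of Proposition \ref{p:reach}}\label{x:reach}

By Proposition~\ref{p:main}, $d<R$ if and only if $\beta^{-n}F_n(d)<M$ for some finite $n$. Expanding $F_n=S^nF_0$ and numbering the steps backward gives
\begin{equation}\label{e:R}
R=\sup\Big\{z+\sum_{j=1}^nx_j:\ n\ge0,\ z,x_j\ge0,\ F_0(z)+\sum_{j=1}^n\beta^{-j}c(x_j)<M\Big\}.
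\end{equation}
For $A>0$ and $\rho\in(0,1)$, Tonelli's theorem gives
\[
\sum_{j\ge1}c^{-1}(A\rho^j)=\int_0^\infty\#\{j\ge1:c(x)\le A\rho^j\}\,dx
=\int_0^{c^{-1}(A)}\Big\lfloor\frac{\log(A/c(x))}{\log(1/\rho)}\Big\rfloor dx .
\]
So, whatever $A$ and $\rho$ are, this series diverges exactly when $\int_0^1\log c=-\infty$.

If it diverges, take $z=0$ and $x_j=c^{-1}\big((1-\beta)M\beta^{2j}\big)$. These satisfy the constraint in \eqref{e:R} for every $n$, so $R=\infty$.

Otherwise $\bar R<\infty$. Since $F_0\ge qc$, the constraint implies $z\le c^{-1}(K)$ and $x_j\le c^{-1}(\beta^jK)$. Thus $R\le\bar R$. Dominated convergence gives $\bar R\to0$ as $H\to0$. For small $H$ we then have $R<\frac12$, and a unanimous society never moves.\qed

\subsection{Proof of Claim \ref{c:power}}\label{x:power}

For $\alpha>0$, the minimum of $(d-z)^\gamma+\alpha z^\gamma$ is $(1+\alpha^{-r})^{-1/r}d^\gamma$, attained at $z=d\alpha^{-r}/(1+\alpha^{-r})$. Hence $kad^\gamma$ solves the equation for $F_0$ exactly when $a$ solves the stated equation. A root in $(q,1)$ exists by continuity, and it is unique because $F_0$ is. Taking $\alpha=\beta^{n+1}B_n^{1-\gamma}$ gives $\zeta_n$ and $F_{n+1}$ by induction. The formula for $J_n$ follows from its definition, and that for $R$ by letting $n\to\infty$.

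For $\gamma=2$ the equation is $\beta a^2+(1-\beta)a=q$. So $B_\infty=\frac1a+\frac\beta{1-\beta}=\frac{q}{(1-\beta)a^2}$, and $R=\sqrt{H/k}\,\frac{q/a}{1-\beta}$. Now substitute $q/a=\frac12\big(1-\beta+\sqrt{(1-\beta)^2+4\beta q}\big)$.\qed

\subsection{Proof of Proposition \ref{p:cs}}\label{x:cs}

Fix a cost satisfying Assumption~\ref{a:c}, together with its plans $P_n$. For a nondecreasing $f$ with $f(0)=0$, let
\[
E_n^f(d)=\E\sum_{t\ge0}\beta^tf(d_t-d_{t+1})\qquad\text{under $P_n$ started at $d$.}
\]
This is additive in $f$, and
\begin{equation}\label{e:E}
E_0^f=qf+(1-q)E_1^f,\qquad E_{n+1}^f(d)=f(d-\zeta_n(d))+\beta E_n^f(\zeta_n(d)).
\end{equation}

\begin{lemma}[Slower plans use less of every convex cost]\label{l:E}
(a) $E_n^f$ is nondecreasing. If $f$ is $\mu$-Lipschitz on $[0,\ell]$, so is $E_n^f$.
(b) If $f$ is convex and strictly increasing, then $0<E_{n+1}^f(d)<E_n^f(d)$ for all $n\ge0$ and $d>0$.
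\end{lemma}

\begin{proof}
(a) Fix the states. The jump date does not depend on $d$, and by Claim~\ref{c:bench}(i) every step is nondecreasing in $d$. The steps sum to $d$ almost surely. Both assertions follow.

(b) Positivity holds because the jump has positive size. Let $x_0,\dots,x_{n-1}$ be the first $n$ steps of $P_n$, leaving margin $z$. Let $y_0,\dots,y_n$ be the first $n+1$ steps of $P_{n+1}$, and let $z'>0$ be its margin after $n$ steps. We first show that
\begin{equation}\label{e:order}
z\le z',\qquad y_0\le y_t\le x_t\quad(t<n).
\end{equation}
The first $n$ steps of the two plans minimize their discounted cost plus, respectively, $\beta^nF_0$ and $\beta^nF_1$ of the remaining margin. Adding the two optimality inequalities gives $D_0(z)\le D_0(z')$, so $z\le z'$. Lemma~\ref{l:alloc}, with $g_t=\beta^tc$, then gives $y_t\le x_t$. If $y_0>y_t$, exchanging these two steps would lower the discounted cost. This proves \eqref{e:order}.

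Let $\mu=f'(y_0+)$. Write $f=f_1+f_2$, where $f_1$ equals $f$ on $[0,y_0]$ and continues linearly with slope $\mu$. Then $f_1$ is convex, nondecreasing and $\mu$-Lipschitz. The function $f_2$ is nondecreasing and vanishes on $[0,y_0]$. By \eqref{e:E} and (a),
\begin{equation}\label{e:f2}
E_{n+1}^{f_2}(d)=\beta E_n^{f_2}(d-y_0)\le\beta E_n^{f_2}(d).
\end{equation}
If $\mu=0$, then $f=f_2$ and we are done.

If $\mu>0$, then $f_1>0$ on $(0,\infty)$. Being convex with $f_1(0)=0$, it is superadditive, so $E_0^{f_1}\le f_1$. With $\zeta=\zeta_0(z')>0$, this gives
\[
E_1^{f_1}(z')\le f_1(z'-\zeta)+\beta f_1(\zeta)<f_1(z').
\]
By \eqref{e:E} and (a), it follows that
\[
E_1^{f_1}(z')<E_0^{f_1}(z')\le E_0^{f_1}(z)+\mu\sum_{t<n}(x_t-y_t).
\]
By \eqref{e:order}, $f_1(x_t)-f_1(y_t)=\mu(x_t-y_t)\ge0$. Therefore
\begin{align*}
E_{n+1}^{f_1}(d)&=\sum_{t<n}\beta^tf_1(y_t)+\beta^nE_1^{f_1}(z')\\
&<\sum_{t<n}\beta^t\big[f_1(y_t)+\mu(x_t-y_t)\big]+\beta^nE_0^{f_1}(z)=E_n^{f_1}(d).
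\end{align*}
Adding \eqref{e:f2} completes the proof.
\end{proof}

\paragraph{Step 1: Reach.}
Since $c\le\tilde c$, we have $L\le\tilde L$. Part 1 follows from Proposition~\ref{p:main}(1).

\paragraph{Step 2: An envelope formula.}
For $\theta\in[0,1]$ the cost $c+\theta e=(1-\theta)c+\theta\tilde c$ satisfies Assumption~\ref{a:c}. Let $E_{n,\theta}$ denote $E_n^e$ computed with the plans of this cost. The benchmark cost at $d$ is a minimum of affine functions of $\theta$, over a class of plans that does not depend on $\theta$. It is thus concave in $\theta$, with the bounded supergradient $E_{n,\theta}(d)$. Hence
\begin{equation}\label{e:env}
\tilde\Lambda_n(d)-\Lambda_n(d)=\tilde F_n(d)-F_n(d)=\int_0^1E_{n,\theta}(d)\,d\theta .
\end{equation}

\paragraph{Step 3: Convex savings.}
If $e$ is convex, Lemma~\ref{l:E}(b) shows that \eqref{e:env} is positive and strictly decreasing in $n$. For $n=\infty$ the difference $\tilde\Lambda_n-\Lambda_n$ is zero. Let $m\in N(d)$ and $\tilde m\in\tilde N(d)$. Optimality gives $(\tilde\Lambda_{\tilde m}-\Lambda_{\tilde m})(d)\le(\tilde\Lambda_m-\Lambda_m)(d)$, so $m\le\tilde m$. Proposition~\ref{p:main}(2) now yields $\tau\le\tilde\tau$.

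If $\tilde c$ is a multiple of $c$, the two elites have the same maps $\zeta_j$. These are nondecreasing in both $j$ and the margin. Since $m\le\tilde m$ and $\tau\le\tilde\tau$, induction on $t$ gives $d_t\le\tilde d_t$. This proves part 2.

\paragraph{Step 4: A limiting problem for nonconvex savings.}
Suppose $e$ is not convex on $[0,\ell]$. Convexity is a local property, and continuous midpoint-convex functions are convex. So there are $0<u<w<\ell$ with $w<2u$ such that $v=(u+w)/2$ satisfies $e(u)+e(w)<2e(v)$. Choose $q\in(0,\frac14]$ so small that
\begin{equation}\label{e:gap}
e(u)+e(w)-2e(v)+q\,e(3u)<0,
\end{equation}
and put $d=w+3u=2v+2u<4\ell$. Let $b_0$ be the even convex function with $b_0(0)=0$ and slopes
\[
0,\quad1,\quad\tfrac32,\quad\sigma=\tfrac1q-\tfrac12\qquad\text{on}\qquad[0,u],\quad[u,v],\quad[v,w],\quad[w,\infty).
\]
Consider \eqref{e:F} with cost $b_0$ and $\beta=1$. The defining map is still a contraction, with modulus $1-q$. It yields convex functions $G_0,G_1$ in place of $F_0,F_1$, with $qb_0\le G_0\le b_0$ and $G_0=qb_0+(1-q)G_1$.

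We use a direct consequence of the subgradient inequality. If $x,z>0$ and $\partial b_0(x)\cap\partial G_j(z)$ contains a nondegenerate interval $I$, then $z$ is the unique minimizer in $SG_j(x+z)$, and $I\subseteq\partial(SG_j)(x+z)$.

Since $G_0(u)=0$ and $G_0\ge qb_0$, we have $[0,q]\subseteq\partial b_0(u)\cap\partial G_0(u)$. So $[0,q]\subseteq\partial G_1(2u)$. As $2u>w$,
\[
\partial G_0(2u)\supseteq q\sigma+(1-q)[0,q]=I_-\cup I_+,\qquad I_-=[1-\tfrac q2,1],\quad I_+=[1,1+\tfrac q2-q^2].
\]
Put $I_*=q\sigma+(1-q)I_-$, which lies in $[\frac32,2]$. We have $\partial b_0(u)=[0,1]$, $\partial b_0(v)=[1,\frac32]$ and $\partial b_0(w)=[\frac32,\sigma]\supseteq I_*$. This gives four unique minimizers:
\begin{center}
\begin{tabular}{llll}
\toprule
Problem & Step & Remaining margin & Common subgradients\\
\midrule
$SG_0(3u)$ & $u$ & $2u$ & $I_-$\\
$SG_0(d)$ & $w$ & $3u$ & $I_*$\\
$SG_0(v+2u)$ & $v$ & $2u$ & $I_+$\\
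$SG_1(d)$ & $v$ & $v+2u$ & $I_+$\\
\bottomrule
\end{tabular}
\end{center}
The second row uses $I_*\subseteq\partial G_0(3u)$, which follows from the first. The fourth uses $I_+\subseteq\partial G_1(v+2u)$, which follows from the third.

\paragraph{Step 5: Perturbation and reversal.}
Now take $\beta=1-\varepsilon$ and the costs $b_0+\varepsilon(c+\theta e)$, which satisfy Assumption~\ref{a:c}. Let $E_{n,\theta}$ refer to their plans. The contraction moduli are at most $1-q$. So as $\varepsilon\to0$, the first two benchmark costs converge to $G_0$ and $G_1$, uniformly on $[0,d]$ and in $\theta$.

The minimizers in the table are unique, so by compactness the corresponding steps converge, uniformly in $\theta$. Thus the first step of $P_1$ tends to $w$. Its second tends to $3u$ if date 1 is adverse and to $u$ otherwise. The first two steps of $P_2$ both tend to $v$. Unless it has jumped, each plan then has a margin tending to $2u$.

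As a difference of convex functions on $\mathbb R$, $e$ is Lipschitz on $[0,d]$. By Lemma~\ref{l:E}(a), the functions $E_{0,\theta}$ are uniformly Lipschitz and bounded there. Hence, uniformly in $\theta$,
\begin{align*}
E_{1,\theta}(d)&=e(w)+q\,e(3u)+(1-q)\big[e(u)+E_{0,\theta}(2u)\big]+o(1),\\
E_{2,\theta}(d)&=2e(v)+E_{0,\theta}(2u)+o(1).
\end{align*}
By \eqref{e:gap} we can fix $\varepsilon>0$ such that $E_{1,\theta}(d)<E_{2,\theta}(d)$ for all $\theta$.

Set $b=b_0/\varepsilon$. Rescaling a cost does not change its plans $P_n$. So \eqref{e:env}, applied to $c+b$ and $\tilde c+b$, gives $\tilde D_1(d)<D_1(d)$. Choose $H$ with $\tilde D_1(d)<\beta qH<D_1(d)$. Then $J_1<d<\tilde J_1$. Every element of $N(d)$ is therefore at least $2$, and every element of $\tilde N(d)$ is at most $1$. Hence $\tau\ge\tilde\tau$ always, and $\tau>\tilde\tau$ whenever date 1 is adverse. If $\ell=\frac18$, then $d<\frac12$. This proves part 3.\qed

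\subsection{Proof of Proposition \ref{p:dep}}\label{x:dep}

Let $a_t$ indicate that date $t$ is adverse, and let $q_t$ be its conditional probability. The \emph{gain} of a direct plan over permanent inaction is
\[
\E\Big[H\sum_{t\ge\tau}\beta^ta_t-\sum_{t\ge0}\beta^tc(d_t-d_{t+1})\Big].
\]
Take i.i.d.\ uniform variables $U_t$, and set $a_t=\mathbf 1\{U_t\le q_t\}$ and $a_t^\pm=\mathbf 1\{U_t\le q_\pm\}$. Then $a_t^-\le a_t\le a_t^+$. In each of these three environments the elite can simulate $U_t$ from its own indicators, by drawing it uniformly below or above the relevant cutoff. A plan adapted to $(U_t)$ is thus a randomized plan in each environment, and its three gains are ordered as the indicators are. Randomization does not raise the maximal gain.

Suppose $d>R(q_+)$. An optimal plan is direct by Lemma~\ref{l:direct} and has nonnegative gain. It then has nonnegative gain in the i.i.d.\ environment with $q_+$. There, by Proposition~\ref{p:main}, every plan that moves with positive probability has negative gain. So the plan never moves.

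Suppose $d<R(q_-)$, and let $g>0$ be $M-L(d)$ computed with $q_-$. Consider any history before date $t$ with $\tau\ge t$. The margin is at most $d$, and the conditional process satisfies the same bounds. So the continuation gain of an optimal plan is at least $g$. For every integer $j\ge1$, it is also at most
\[
K\big[\Pr(\tau<t+j\mid\text{history})+\beta^j\big].
\]
Choose $j$ with $K\beta^j\le g/2$. The conditional probability is then at least $g/(2K)$, so $\Pr(\tau\ge ij)\le(1-g/(2K))^i$ for all $i$.\qed

\subsection{Proof of Proposition \ref{p:game}}\label{x:game}

Fix an equilibrium and one side of $\frac12$. Measure the margin with a sign, positive on that side. Let $r_j=\sum_{i<j}c^{-1}(\beta^iK)$, so that $r_0=0$ and $r_j$ increases strictly to $\bar R<\infty$. We prove by induction on $j\ge0$:
\begin{quote}
$(A_j)$ After any history with margin above $r_{j+1}$, the equilibrium move leaves a margin above $r_j$.
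\end{quote}
Statements $A_0,\dots,A_{i-1}$ together imply:
\begin{quote}
$(C_i)$ If the margin exceeds $r_i$ and each ruler either follows the equilibrium or stays put, the margin is positive after each of the next $i$ moves.
\end{quote}

Assume $A_i$ for all $i<j$, so that $C_i$ holds for all $i\le j$. Suppose that at a margin $d>r_{j+1}$ the ruler moves to $z\le r_j$. Let $i\le j$ be the least index with $z\le r_i$. The step exceeds $r_{i+1}-r_i$, so it costs more than $\beta^iK$.

Compare this with the deviation in which that ruler stays put now and whenever it rules again. Under the deviation, $C_i$ shows that the present majority's policy prevails on the first $i$ dates, counting the current one. The same holds in equilibrium: this is vacuous if $i=0$, and otherwise follows from $z>r_{i-1}$ and $C_{i-1}$. States and turnover are exogenous, so the deviation loses at most $\beta^iK$ in policy payoffs. It saves more than that in costs, contradicting subgame perfection. This proves $A_j$.

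Finally let $d\ge\bar R$. Then $d>r_i$ for all $i$. By $C_i$, the policy never changes, either in equilibrium or when one elite deviates to permanent inaction. Any costly move would make that deviation profitable. So the ruler stays put, and the same argument applies at every later date.\qed

\end{document}
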